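\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\cro}[1]{\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Tr}{Tr}
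\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Estimating a determinantal density]{A short proof of Baraud's risk
bound for the density of a determinantal process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of Baraud's oracle inequality for
estimating, in Hellinger loss, the density of a point process by determinantal
densities. One Gram determinant controls the errors on the eigenvalues and on
the eigenfunctions together, and the approximating functions need not be
orthonormal. The estimator minimizes a weighted sum of bounded likelihood
ratios, and its risk bound follows from Jensen's inequality.
\end{abstract}

\maketitle

\section{Introduction}
The problem considered here comes from \citet{B13}, who traces it to a remark
of Persi Diaconis: how can the law of a determinantal process be estimated from
$n$ independent copies? The main theorem of that paper says that this costs no
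more than estimating the leading eigenfunctions of the kernel one at a time,
plus the sum of the neglected eigenvalues, even when the process is only
approximately determinantal. Its proof has five ingredients: a Hellinger bound
for projection processes, obtained from the series of a matrix logarithm; a
second bound for mixtures; a third one for products of Bernoulli laws; a
correction which turns tuples of net points into orthonormal families; and a
selection theorem imported from the theory of robust tests \citep{Bi06,B11}.

Our purpose is to prove the same theorem with much less. We keep Baraud's plan,
which is to select one density from a countable family with product weights.
The first four ingredients are replaced by a single inequality,
Proposition~\ref{approx}. It compares a determinantal density with an explicit
density built from \emph{arbitrary} square integrable functions, so that net
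points can be used as they are. The fifth ingredient,
Proposition~\ref{select}, is proved directly from $s^{2}/r\ge 2s-r$ and
Jensen's inequality, with no deviation bound to establish or integrate. Only
linear algebra and elementary integration are taken for granted.

The closest later work is \citet{B26}. There, the first ingredient is sharpened
by means of principal angles, and risk bounds are derived from a general
theorem on Bayes-like posteriors, with Haar priors on Grassmann and Stiefel
manifolds. The lower bound of an affinity by a Gram determinant appears for
projection processes in \citet{B13}, and the eigenvalues which we use to bound
this determinant are squared cosines of principal angles, as in \citet{B26}.
Our comparison with the latter preprint is limited to its estimation strategy
and its inequality for projection processes. It also relates the Hellinger
distance to the parameters of general determinantal processes, and we claim no
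priority for bounds of that kind.

Several other ideas are borrowed. The dilation of a kernel to a projection on a
larger space is classical: see \citet{L03}, and \citet{PS70} for its
counterpart for fermionic states. Our candidate densities are $L$-ensembles in
the sense of \citet{BR05}. Our likelihood ratio belongs to the family of robust
test statistics of \citet{Bi13}, see also formula~(9) in \citet{BMM15}, and the
idea of minimizing a criterion which controls pairwise distances is that of
\citet{Bi06}. Averaging over the competitors with a prior, instead of
maximizing over them, is done with other statistics in \citet{B24} and
\citet{KA26}. Finally, an exponential moment followed by Jensen's inequality is
a familiar route to risk bounds for penalized likelihood, as in \citet{Li99}.
Our contribution is the way these ideas are combined.

Section~\ref{sect-B} fixes the setting. Section~\ref{sect-D} presents the
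candidate densities and their approximation property, and Section~\ref{sect-S}
the estimator and the theorem. The proofs are gathered in Section~\ref{sect-P}.

\section{The background}\label{sect-B}
\subsection{Notations and conventions}
We follow the setting of \citet{B13}. Let $\X$ be a metric space with a
$\sigma$-finite Borel measure $\mu$, and let $\HH$ be the complex space
$L^{2}(\X,\mu)$, with $\scal{f,g}=\int\overline fg\,d\mu$. Its elements are
represented by everywhere finite functions. As in that paper, $\HH$ is taken to
be infinite dimensional: a finite ground set is embedded in
$\N^{*}=\{1,2,\ldots\}$, which then plays the role of $\X$. We write $\UU$ for
the set of orthonormal sequences $\Phi=(\phi_{j})_{j\ge1}$ in $\HH$, and
$\Lambda$ for the set of square summable sequences
$\lambda=(\lambda_{j})_{j\ge1}$ in $[0,1]$.

We set $[k]=\{1,\ldots,k\}$ and denote by $e_{1},\ldots,e_{k}$ the canonical
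basis of $\CC^{k}$. For a family of functions $F=(f_{j})$, a finite set
$\alpha\subset\X$ and a finite set of indices $J$, $F_{\alpha,J}$ is the matrix
$(f_{j}(x))_{x\in\alpha,j\in J}$. Empty products and the $0\times0$ determinant
equal $1$, and we agree that
\[
\det F_{\alpha,J}=0\quad\text{when }|\alpha|\ne|J|.
\]
These determinants will only be integrated through products
$\overline{\det G_{\alpha,J}}\det F_{\alpha,J}$, which do not depend on the
order chosen on $\alpha$.

\subsection{The probabilistic background}
Let $\XX$ be the set of finite subsets of $\X$, with the $\sigma$-field
generated by the maps $\alpha\mapsto|\alpha\cap B|$ for Borel sets $B$. A
density means a probability density with respect to the measure $L$ given by
\[
\int_{\XX}\varphi\,dL=\varphi(\varnothing)+\sum_{\ell\ge1}\frac1{\ell!}
\int\varphi(\{x_{1},\ldots,x_{\ell}\})\,d\mu(x_{1})\cdots d\mu(x_{\ell}),
\]
where the $\ell$-th integral is over tuples of distinct points. The Hellinger
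affinity $\rho$ and distance $h$ between two densities are defined by
\[
\rho(p,q)=\int_{\XX}\sqrt{pq}\,dL\in[0,1],\qquad
h^{2}(p,q)=\frac12\int_{\XX}\pa{\sqrt p-\sqrt q}^{2}dL=1-\rho(p,q).
\]

\section{Determinantal processes}\label{sect-D}
\subsection{Determinantal densities}
The determinantal density with parameters $(\Phi,\lambda)\in\UU\times\Lambda$
is
\begin{equation}\label{def-Pi}
\Pi^{\Phi,\lambda}(\alpha)=\sum_{J}\abs{\det\Phi_{\alpha,J}}^{2}
\prod_{j\in J}\lambda_{j}^{2}\prod_{j\notin J}(1-\lambda_{j}^{2}),
\end{equation}
where $J$ runs over the finite subsets of $\N^{*}$. The $\lambda_{j}^{2}$ and
$\phi_{j}$ are the eigenvalues and eigenfunctions of the kernel of the process
\citep{HKPV06}.

\subsection{Dropping orthonormality}
Let $v=((f_{j},c_{j}))_{j\in[k]}$ be any element of $(\HH\times\R)^{k}$ and
$F=(f_{j})_{j\in[k]}$. We attach to $v$ the linear map
\[
V:\CC^{k}\to\HH\oplus\CC^{k},\qquad Ve_{j}=(f_{j},c_{j}e_{j}),
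\]
and, for each $\alpha\in\XX$, the following vector of the Hermitian space
$\CC^{2^{k}}$:
\[
A_{v}(\alpha)=\Big(\det F_{\alpha,J}\prod_{j\in[k]\setminus J}c_{j}
\Big)_{J\subset[k]}.
\]
The two objects are linked by a form of the classical Cauchy--Binet formula.

\begin{prop}\label{gram}
If $u,v\in(\HH\times\R)^{k}$ have associated maps $U$ and $V$, then
\[
\int_{\XX}\scal{A_{u}(\alpha),A_{v}(\alpha)}dL(\alpha)=\det(U^{*}V).
\]
\end{prop}

When all the $c_{j}$ are positive, $V$ is injective whatever the $f_{j}$.
Taking $u=v$, we see that
\begin{equation}\label{def-Q}
Q_{v}(\alpha)=\frac{\abs{A_{v}(\alpha)}^{2}}{\det(V^{*}V)}
\end{equation}
is then a density. These are our candidates.

Although the risk bound does not use this fact, $Q_{v}$ is determinantal.
Indeed, it is unchanged when a pair $(f_{j},c_{j})$ is multiplied by a positive
number, so we may take all $c_{j}=1$. Then
$|A_{v}(\alpha)|^{2}=\det(F_{\alpha,[k]}F_{\alpha,[k]}^{*})$ is unchanged when
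the row $(f_{1},\ldots,f_{k})$ is multiplied by a unitary matrix, so we may
take the $f_{j}$ orthogonal. After a last rescaling,
$(f_{j},c_{j})=(\gamma_{j}\psi_{j},(1-\gamma_{j}^{2})^{1/2})$ for some
$\Psi\in\UU$ and some $\gamma\in\Lambda$ vanishing beyond $k$, and
$Q_{v}=\Pi^{\Psi,\gamma}$ almost everywhere.

\subsection{The Hellinger distance}
Everything we need to know about determinantal processes is contained in the
next inequality, which is proved in Section~\ref{P-approx}.

\begin{prop}\label{approx}
Let $(\Phi,\lambda)\in\UU\times\Lambda$, $k\ge1$ and
$v=((f_{j},c_{j}))_{j\in[k]}$ with $f_{j}\in\HH$ and $c_{j}>0$. Then
\begin{equation}\label{eq-approx}
h^{2}(\Pi^{\Phi,\lambda},Q_{v})\le\sum_{j=1}^{k}
\cro{\norm{\lambda_{j}\phi_{j}-f_{j}}^{2}
+\Big(\sqrt{1-\lambda_{j}^{2}}-c_{j}\Big)^{2}}+\sum_{j>k}\lambda_{j}^{2}.
\end{equation}
\end{prop}

\section{Statistical estimation}\label{sect-S}
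From now on we observe independent point processes $N_{1},\ldots,N_{n}$ with a
common unknown density $\Pi$, on which nothing is assumed.

\subsection{The selection rule}
Let $(\Pi_{\m})_{\m\in\MM}$ be a nonempty, at most countable family of
densities, with weights $w(\m)>0$ of sum at most $1$. With the convention
$0/0=1$, set
\[
g_{\m,\m'}=\frac{\sqrt{\Pi_{\m}}+2\sqrt{\Pi_{\m'}}}
{2\sqrt{\Pi_{\m}}+\sqrt{\Pi_{\m'}}},\qquad
R(\m,\m')=\frac{w(\m')}{w(\m)}\prod_{i=1}^{n}g_{\m,\m'}(N_{i}).
\]
Our estimator is $\widehat\Pi=\Pi_{\widehat\m}$, where $\widehat\m$ is the
first minimizer, in a fixed enumeration of $\MM$, of
\[
\crit(\m)=\sum_{\m'\in\MM}R(\m,\m')\exp\cro{\frac n3h^{2}(\Pi_{\m},\Pi_{\m'})}.
\]
A minimizer exists. Indeed $1/2\le g_{\m,\m'}\le2$, so $\crit(\m)$ is finite
and at least $2^{-n}w(\m_{0})/w(\m)$ for any fixed $\m_{0}$. Since $w$ is
summable, only finitely many $\m$ have a criterion below a given level.

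\begin{prop}\label{select}
For every density $\Pi$ and every $\m\in\MM$,
\[
\E\cro{h^{2}(\Pi,\widehat\Pi)}\le14\,h^{2}(\Pi,\Pi_{\m})
+\frac6n\log\frac1{w(\m)}.
\]
\end{prop}

\subsection{The main result}
For a compact set $H\subset\HH$ and $\eta>0$, let $H[\eta]$ be a subset of $H$
of largest cardinality whose points are at mutual distances greater than
$\eta$. It is finite, and every point of $H$ lies within $\eta$ of it. The
following is the main theorem of \citet{B13}, Theorem~1 in the arXiv version,
with an explicit constant.

\begin{thm}\label{main}
Let $n\ge2$, let $\cH=(H_{m})_{m\in\M}$ be an at most countable family of
compact subsets of $\HH$, and let $(\pi(m))_{m\in\M}$ be nonnegative numbers of
sum at most $1$. For $\phi\in\HH$, put
\[
O(\cH,\pi,\phi)=\inf_{m\in\M}\cro{\inf_{\psi\in H_{m}}\norm{\phi-\psi}^{2}
+\frac1n\log\frac{n\abs{H_{m}[1/\sqrt n]}}{\pi(m)}}.
\]
One can construct an estimator $\widehat\Pi$, whose values are determinantal
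densities, such that for every density $\Pi$,
\[
\frac{\E\big[h^{2}(\Pi,\widehat\Pi)\big]}{228}\le
\inf_{\Phi\in\UU,\lambda\in\Lambda}\Bigg[h^{2}(\Pi,\Pi^{\Phi,\lambda})
+\inf_{k\ge1}\Bigg(\sum_{j=1}^{k}O(\cH,\pi,\phi_{j})
+\sum_{j>k}\lambda_{j}^{2}\Bigg)\Bigg].
\]
\end{thm}

The condition $n\ge2$ is implicit in the original statement and cannot be
removed. To see this, take $n=1$ and the single set $H=\{\phi_{1}\}$ with weight
$1$. The right-hand side then vanishes at $\Pi=\Pi^{\Phi,(t,0,0,\ldots)}$ for
all $t\in(0,1)$. These laws are distinct and mutually absolutely continuous, so
no estimator has zero risk at two of them. If $n$ is replaced by $2n$ inside
the logarithm, the case $n=1$ holds trivially, because $h\le1$.

The bounds for linear models and the rates over Besov classes in \citet{B13}
are deduced there from this theorem, so they apply to the present estimator as
well.

\section{Proofs}\label{sect-P}

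\subsection{Proof of Proposition~\ref{gram}}
Write $u=((g_{j},b_{j}))_{j\in[k]}$, $v=((f_{j},c_{j}))_{j\in[k]}$,
$G=(g_{j})_{j\in[k]}$ and $M=(\scal{g_{i},f_{j}})_{i,j\in[k]}$. Fix
$J\subset[k]$. A determinant with two equal rows vanishes, so the integral
below may be taken over all tuples of $|J|$ points. Expanding both determinants
over the permutations $\sigma,\sigma'$ of $J$ gives Andr\'eief's identity
\[
\int_{\XX}\overline{\det G_{\alpha,J}}\det F_{\alpha,J}\,dL(\alpha)
=\frac1{|J|!}\sum_{\sigma,\sigma'}\sgn(\sigma\sigma')
\prod_{j\in J}M_{\sigma(j),\sigma'(j)}=\det M_{J,J}.
\]
Since $U^{*}V=M+\operatorname{diag}(b_{j}c_{j})$, multilinearity in the columns
yields
\[
\det(U^{*}V)=\sum_{J\subset[k]}\det M_{J,J}\prod_{j\in[k]\setminus J}b_{j}c_{j}
=\int_{\XX}\scal{A_{u},A_{v}}dL.
\]

\subsection{Proof of Proposition~\ref{approx}}\label{P-approx}
Let $u=((\lambda_{j}\phi_{j},(1-\lambda_{j}^{2})^{1/2}))_{j\in[k]}$, so that
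$U^{*}U=I$, and let $\tau=\prod_{j>k}(1-\lambda_{j}^{2})$. Keeping only the
sets $J\subset[k]$ in~\eqref{def-Pi} shows that
$\Pi^{\Phi,\lambda}\ge\tau|A_{u}|^{2}$. By the inequality
$|A_{u}||A_{v}|\ge|\scal{A_{u},A_{v}}|$ and Proposition~\ref{gram}, the
affinity $\rho=\rho(\Pi^{\Phi,\lambda},Q_{v})$ therefore satisfies
\[
\rho\ge\rho^{2}\ge\tau\,\frac{\abs{\det(U^{*}V)}^{2}}{\det(V^{*}V)}
=\tau\det(U^{*}PU),
\]
where $P=V(V^{*}V)^{-1}V^{*}$ is the orthogonal projection onto the range of
$V$. The right-hand side is a product of numbers $x_{i}\in[0,1]$, namely the
$1-\lambda_{j}^{2}$ for $j>k$ and the eigenvalues of $U^{*}PU$. Since
$1-\prod x_{i}\le\sum(1-x_{i})$,
\[
1-\rho\le\sum_{j>k}\lambda_{j}^{2}+\Tr(I-U^{*}PU)
=\sum_{j>k}\lambda_{j}^{2}+\sum_{j=1}^{k}\norm{Ue_{j}-PUe_{j}}^{2}.
\]
Finally $\norm{Ue_{j}-PUe_{j}}\le\norm{Ue_{j}-Ve_{j}}$, because $PUe_{j}$ is
the point of the range of $V$ closest to $Ue_{j}$. This
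is~\eqref{eq-approx}.

\subsection{Proof of Proposition~\ref{select}}
Fix $\m,\m'$ and put $s=\sqrt\Pi$, $a=\sqrt{\Pi_{\m}}$ and
$r=(2\sqrt{\Pi_{\m}}+\sqrt{\Pi_{\m'}})/3$. Where $r>0$ we have
$g_{\m,\m'}=2-a/r$ and $s^{2}/r\ge2s-r$, hence
\[
s^{2}g_{\m,\m'}\le2s^{2}-2as+ar.
\]
This also holds where $r=0$, since there $a=0$ and $g_{\m,\m'}=1$. Integrating
with respect to $L$, we get
\[
\E\cro{g_{\m,\m'}(N_{1})}\le1+2h^{2}(\Pi,\Pi_{\m})
-\tfrac13h^{2}(\Pi_{\m},\Pi_{\m'}).
\]
By independence, $1+x\le e^{x}$ and $\sum_{\m'}w(\m')\le1$, it follows that
\begin{equation}\label{eq-mean}
\E\cro{\crit(\m)}\le\frac{\exp\cro{2nh^{2}(\Pi,\Pi_{\m})}}{w(\m)}.
\end{equation}
On the other hand, $R(\m,\widehat\m)R(\widehat\m,\m)=1$, so one of these two
factors is at least $1$. Keeping only that term in the corresponding criterion
gives
\[
\exp\cro{\frac n3h^{2}(\Pi_{\m},\widehat\Pi)}
\le\max\{\crit(\m),\crit(\widehat\m)\}=\crit(\m).
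\]
Jensen's inequality and~\eqref{eq-mean} now yield
\[
\E\cro{h^{2}(\Pi_{\m},\widehat\Pi)}\le6h^{2}(\Pi,\Pi_{\m})
+\frac3n\log\frac1{w(\m)},
\]
and we conclude with
$h^{2}(\Pi,\widehat\Pi)\le2h^{2}(\Pi,\Pi_{\m})+2h^{2}(\Pi_{\m},\widehat\Pi)$.

\subsection{Proof of Theorem~\ref{main}}
We discard the indices $m$ for which $\pi(m)=0$ or $H_{m}$ is empty, as they
play no role in the bound. If none is left, the bound is infinite. Let $\A$ be
the set of quadruples $(m,\psi,a,c)$ with $m\in\M$, $\psi\in H_{m}[1/\sqrt n]$
and $a,c\in\{1/n,2/n,\ldots,1\}$. Give such a quadruple the weight
\[
\frac{\pi(m)}{2n^{2}\abs{H_{m}[1/\sqrt n]}},
\]
so that $\A$ has total weight at most $1/2$. Let $\MM=\bigcup_{k\ge1}\A^{k}$.
For $\m=((m_{j},\psi_{j},a_{j},c_{j}))_{j\in[k]}$ in $\MM$, let $w(\m)$ be the
product of the weights of its $k$ entries, and let $\Pi_{\m}$ be the
density~\eqref{def-Q} with $v=((a_{j}\psi_{j},c_{j}))_{j\in[k]}$. Then
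$\sum_{\m}w(\m)\le\sum_{k\ge1}2^{-k}=1$, and we take for $\widehat\Pi$ the
estimator of Proposition~\ref{select}.

Fix $\Phi$, $\lambda$, $k$ and $m_{1},\ldots,m_{k}\in\M$, and set
\[
d_{j}=\inf_{\psi\in H_{m_{j}}}\norm{\phi_{j}-\psi},\qquad
\Delta_{j}=\log\frac{n\abs{H_{m_{j}}[1/\sqrt n]}}{\pi(m_{j})}
\ge\log n\ge\log2>\frac23.
\]
Define $\m$ by choosing $\psi_{j}\in H_{m_{j}}[1/\sqrt n]$ within
$d_{j}+1/\sqrt n$ of $\phi_{j}$, and grid points $a_{j}$ and $c_{j}$ within
$1/n$ of $\lambda_{j}$ and $(1-\lambda_{j}^{2})^{1/2}$ respectively. Since
$\norm{\lambda_{j}\phi_{j}-a_{j}\psi_{j}}
\le|\lambda_{j}-a_{j}|+\norm{\phi_{j}-\psi_{j}}$, the $j$-th bracket
in~\eqref{eq-approx} is at most
\[
\pa{\frac1n+d_{j}+\frac1{\sqrt n}}^{2}+\frac1{n^{2}}
\le3d_{j}^{2}+\frac3n+\frac4{n^{2}}\le3d_{j}^{2}+\frac5n.
\]
Moreover,
$\log(1/w(\m))=\sum_{j\le k}(\Delta_{j}+\log(2n))\le3\sum_{j\le k}\Delta_{j}$.
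Proposition~\ref{select}, the triangle inequality and Proposition~\ref{approx}
thus give
\begin{align*}
\E\cro{h^{2}(\Pi,\widehat\Pi)}
&\le28h^{2}(\Pi,\Pi^{\Phi,\lambda})+28h^{2}(\Pi^{\Phi,\lambda},\Pi_{\m})
+\frac{18}n\sum_{j=1}^{k}\Delta_{j}\\
&\le28h^{2}(\Pi,\Pi^{\Phi,\lambda})
+\sum_{j=1}^{k}\pa{84d_{j}^{2}+\frac{140+18\Delta_{j}}n}
+28\sum_{j>k}\lambda_{j}^{2}.
\end{align*}
As $140+18\Delta_{j}\le228\Delta_{j}$, the theorem follows by taking the
infimum over $m_{1},\ldots,m_{k}$, and then over $k$, $\Phi$ and $\lambda$.

\end{document}
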